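# Redistribution in the Game of Marginal Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of marginal utilities of Sonin, Gaitsgori, and Malinovsky, $m$ players split fixed resources among $n$ projects, and player $j$ receives
$$F^j(x)=\sum_{i=1}^n\frac{a_ix_i^j}{b_i+\sum_{\ell=1}^m x_i^\ell}.$$
Redistribution among the players is known to leave the project loads unchanged as long as everyone invests everywhere. We determine its effect in general. An equalizing transfer weakly shifts investment toward the projects with the largest ratios $a_i/b_i$, lowers the total payoff, and lowers the payoff of every player who takes no part in it. Majorization is exactly the order that ranks total payoffs for all lists of projects, and $n$ explicit equalities decide whether a redistribution is neutral. We also obtain two sharp bounds. Additional resources can reduce the total payoff, but by at most one fifth. The worst-case efficiency loss of equilibrium is an explicit function of the two largest resource shares.

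## 1. Introduction and Motivation

Who pays when a rich investor hands part of her capital to a poorer rival? We study this question in the model of Sonin, Gaitsgori, and Malinovsky [9]. Player $j$ divides a resource $r^j$ into investments $x_1^j,\dots,x_n^j\ge0$. Project $i$ has value $a_i>0$ and carries a baseline load $b_i>0$. Its value is shared in proportion to the loads, so that
$$F^j(x)=\sum_{i=1}^n\frac{a_ix_i^j}{b_i+\sum_\ell x_i^\ell}.\tag{1.1}$$

The game has a unique Nash equilibrium. It is shown in [9] that, when every player uses every project, the equilibrium loads depend on the resources only through their sum. In that regime a transfer concerns nobody but the donor and the recipient. In general, however, poorer players use fewer projects, and a transfer sets off reallocations by everyone else.

The direction of these reallocations is not evident. A rival's investment lowers the marginal utility of a player who holds less than half of a project's load, and raises that of a player who holds more than half. A finite transfer may also change many of the players' supports.

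**Main results.** We show that the overall effect nevertheless has a fixed direction, for any numbers of players and projects and in every regime. If the resources are made more equal, then, in the weak sense, the best projects become more crowded, the total payoff falls, and every player whose resource has not increased is worse off. In particular, a merger never harms an outsider. The welfare statement has a converse: of two resource vectors with the same sum, the first yields at least as much as the second for every list of projects if and only if it majorizes the second.

The starting point is that the loads depend on the players only through the concave function
$$H(s)=\sum_{j=1}^m\min\{r^j,s\},\tag{1.2}$$
which is also the function that tests majorization. This identifies all neutral redistributions and explains the invariance found in [9].

Two sharp bounds give the size of these effects. Enlarging the resources of some players can destroy a fifth of the total payoff, and no more. If the total resource is $1$ and the two largest holdings are $r^1\ge r^2>0$, then the worst relative loss of equilibrium against the social optimum is
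$$\frac{TY}{T+Y^2},\qquad T:=1-r^1,\qquad Y:=\max\{\sqrt T,\;T+r^2\}.\tag{1.3}$$
Thus, rivals holding one percent of the capital can cause a loss of five percent. Formula (1.3) answers the question in [9, Section 8] about sharp price-of-anarchy bounds in terms of the resource vector.

**The role of inequality and related literature.** Neutrality of redistribution among unconstrained players is classical; see Warr [13] and Bergstrom, Blume, and Varian [3] for public goods, and Bergstrom and Varian [4] for the underlying summation of first-order conditions. The idea that inequality can promote efficiency goes back to Olson [8]. In the models of common resources studied in [1, 2], its effect need not be monotone.

The closest results concern atomic splittable routing. Our game is a routing game on parallel links with the concave costs $-a_i/(b_i+y)$, whereas that literature assumes convex costs. Huang [6], comparing equilibria for different demand vectors, proved that collusion cannot raise the total cost when the costs are affine and the network is "well designed," a class that includes parallel links. He also showed that this can fail for nonlinear costs.

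For two links with convex costs, Meunier and Pradeau proved that a transfer to a smaller player cannot lower the total cost (see [12, Section 4]). Wan [12] proved, again for two links, that splitting a player cannot lower the total cost or the cost of any opponent. She observed that the first statement fails on more links and left the second open. Her earlier paper [11] allows many links and treats the effect of coalitions relative to the nonatomic equilibrium and on nonatomic players.

The present comparison allows nonlinear payoffs together with arbitrarily many projects, and it covers each player separately. Affine routing on parallel links is a limit of (1.1), so we also answer Wan's question for atomic players with affine costs on any number of parallel links. As for efficiency, Vetta's argument [10] gives a loss of at most $1/2$. For equal resources, (1.3) gives the price of anarchy $2-1/m$, a constant familiar from covering games [5]. We have not found the dependence on the shares in the literature.

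Section 2 fixes the notation and states the main theorem. Section 3 characterizes neutral redistributions, and Section 4 compares the loads of two equilibria. Section 5 treats welfare and individual payoffs, and Section 6 proves the two sharp bounds. Sections 7 and 8 contain examples and open problems.

## 2. Model and Main Result

Lower indices refer to projects. An upper index on $x$, $r$, $c$, or $F$ refers to a player and is never an exponent. The projects are numbered so that the qualities $q_i:=a_i/b_i$ satisfy $q_1\ge\dots\ge q_n$.

A *resource vector* is a vector $r\in\mathbb R_+^m$ with $R:=\sum_jr^j>0$. A player with zero resource invests nothing. Allowing such players lets us treat entry and mergers with a fixed $m\ge2$. For a profile $x$, put
$$y_i:=\sum_jx_i^j,\qquad L_i:=b_i+y_i,\qquad p_i:=\frac{a_i}{L_i},\qquad w_i:=\frac{L_i^2}{a_i}.$$
The marginal utility of player $j$ on project $i$ is $p_i-x_i^j/w_i$.

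We use the following facts from [9, Proposition 3.2 and the proof of Proposition 5.1]. The game has a unique Nash equilibrium. A feasible profile is this equilibrium if and only if there are rates $c^j>0$ with
$$x_i^j=w_i\,(p_i-c^j)_+\qquad\text{for all }i,j.\tag{2.1}$$
At equilibrium, $p_1\ge\dots\ge p_n$. For a player with zero resource we take $c^j:=p_1$.

From now on, all these symbols denote equilibrium quantities. We write $F^j(r)$ for the equilibrium payoffs and
$$U(r):=\sum_jF^j(r)=\sum_ia_i\Bigl(1-\frac{b_i}{L_i}\Bigr)$$
for the equilibrium *welfare*. The social optimum is $U^{\rm SO}:=U(R,0,\dots,0)$. A tilde marks quantities that belong to a second resource vector $\tilde r$, with the same projects.

The *entry threshold* of project $i$ is
$$\rho_i:=\sum_hw_h(p_h-p_i)_+.$$
We shall see that a player uses project $i$ exactly when her resource exceeds $\rho_i$.

**Definition 2.1.** With $H$ as in (1.2), we call $\tilde r$ *more competitive* than $r$ if $\tilde H\ge H$ on $[0,\infty)$. If in addition $\tilde R=R$, we call $\tilde r$ *more equal* than $r$.

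Increasing any resource makes the vector more competitive, and $\tilde H\ge H$ implies $\tilde R\ge R$. By the Hardy–Littlewood–Pólya theorem [7], $\tilde r$ is more equal than $r$ exactly when $r$ majorizes $\tilde r$. Equivalently, up to a permutation, $\tilde r$ arises from $r$ by transfers from richer to poorer players that do not reverse their order.

**Theorem 2.2.** *Let $r$ and $\tilde r$ be resource vectors.*

(i) (Neutrality.) *If $\tilde R=R$, the two equilibria have the same loads if and only if $\tilde H(\rho_i)=H(\rho_i)$ for $i=1,\dots,n$.*

(ii) (Crowding.) *If $\tilde r$ is more competitive than $r$, then $\sum_{h\le i}\tilde y_h\ge\sum_{h\le i}y_h$ for every $i$.*

(iii) (Welfare.) *If $\tilde r$ is more equal than $r$, then $U(\tilde r)\le U(r)$, strictly unless the loads coincide. Conversely, if $\tilde R=R$ and $U(\tilde r)\le U(r)$ for every list of two projects, then $\tilde r$ is more equal than $r$.*

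(iv) (Individual payoffs.) *If $\tilde r$ is more competitive than $r$, then $F^j(\tilde r)\le F^j(r)$ for every $j$ with $\tilde r^j\le r^j$. In particular, $F^j$ is nonincreasing and Schur-convex in the resources of the other players. It is strictly increasing in $r^j$.*

(v) (Growth.) *If $\tilde r^j\ge r^j$ for all $j$, then $U(\tilde r)\ge\frac45U(r)$. The constant is best possible.*

(vi) (Efficiency loss.) *If $R=1$, $r^1\ge\dots\ge r^m$, and $r^2>0$, then the supremum of $1-U(r)/U^{\rm SO}$ over all lists of projects is given by (1.3).*

The six parts are Propositions 3.3, 4.3, 5.2, 5.4, 6.3, and 6.4, respectively. The normalization in (vi) is harmless, since scaling $r$ and $b$ by a common factor preserves the equilibrium payoffs. In the proofs, each resource vector is listed in decreasing order. When a player is followed from one vector to the other, we identify her by her two holdings.

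## 3. Entry Thresholds and Neutral Redistributions

Our first task is to eliminate the individual rates from the equilibrium conditions. For $t\ge0$, define
$$\Psi(t):=\sum_iw_i(p_i-t)_+,\qquad\Theta(t):=\sum_j(t-c^j)_+.$$
The functions $\Psi(t)$ and $\Theta(t)/t$ already appear in [9, Section 5]. Summing (2.1) over the projects and over the players gives
$$\Psi(c^j)=r^j,\qquad\Theta(p_i)=\frac{y_i}{w_i}=p_i-\frac{p_i^2}{q_i}.\tag{3.1}$$

The function $\Psi$ is strictly decreasing on $[0,p_1]$, and $\rho_i=\Psi(p_i)$. Hence $c^1\le\dots\le c^m$, and $x_i^j>0$ if and only if $r^j>\rho_i$. We call project $i$ *active* if $\rho_i<r^1$, and *contested* if $\rho_i<r^2$. These are the projects with at least one and at least two investors, and each class is an initial segment.

Put
$$\Lambda_i:=\sum_{h\le i}L_h,\qquad W_i:=\sum_{h\le i}w_h,\qquad A_i:=\sum_{h\le i}a_h,\qquad B_i:=\sum_{h\le i}b_h.$$
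We also set $p_{n+1}:=0$ and $\rho_{n+1}:=\Psi(0)=\Lambda_n=R+B_n$.

**Lemma 3.1 (Balance identity).** *If $1\le i\le n$ and $p_{i+1}\le t\le p_i$, then*
$$\Psi(t)=\Lambda_i-tW_i,\qquad H(\Psi(t))=\Lambda_i-B_i-\Theta(t)W_i.\tag{3.2}$$

*Proof.* The first identity follows from $w_hp_h=L_h$. For $h\le i$ we have
$$(p_h-c^j)_+-(t-c^j)_+=\bigl(p_h-\max\{t,c^j\}\bigr)_+,$$
and the right-hand side vanishes for $h>i$. Multiply by $w_h$ and sum over $h\le i$. The right-hand side becomes $\Psi(\max\{t,c^j\})=\min\{\Psi(t),r^j\}$. Summation over $j$ gives
$$\sum_{h\le i}w_h\bigl(\Theta(p_h)-\Theta(t)\bigr)=H(\Psi(t)).\tag{3.3}$$
Since $w_h\Theta(p_h)=L_h-b_h$, this is the second identity. ∎

We shall mostly use the identity at $t=p_{i+1}$. Define
$$N_i:=p_{i+1}^2W_i,\qquad K(s):=\sum_{j\ge2}\min\{r^j,s\}.$$
The function $K$ is nondecreasing, is constant on $[r^2,\infty)$, and satisfies
$$H(s)-s=K(s)-(s-r^1)_+.\tag{3.4}$$
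Thus $K(s)=\max_{0\le u\le s}(H(u)-u)$. In particular, $\tilde H\ge H$ implies $\tilde K\ge K$.

**Corollary 3.2 (Load equation).** *For $1\le i<n$,*
$$N_i\le q_{i+1}\bigl(B_i+K(\rho_{i+1})\bigr),\quad\text{with equality if project }i+1\text{ is active}.\tag{3.5}$$
*Moreover, every contested project $h$ satisfies $2p_h>p_1$.*

*Proof.* Subtract the identities (3.2) at $t=p_{i+1}$ and use (3.1). This gives
$$N_i/q_{i+1}=B_i+H(\rho_{i+1})-\rho_{i+1},$$
and (3.5) follows from (3.4).

For the last assertion, $x_1^1\ge x_1^2$ and $x_1^1+x_1^2<L_1$ imply $1-c^2/p_1=x_1^2/L_1<1/2$. A contested project therefore has $p_h>c^2>p_1/2$. ∎

We can now prove part (i) of Theorem 2.2.

**Proposition 3.3 (Neutral redistributions).** *Let $\tilde R=R$. Then $\tilde L=L$ if and only if $\tilde H(\rho_i)=H(\rho_i)$ for $i=1,\dots,n$.*

*Proof.* The loads determine $\rho_i$. By (3.1) and (3.3), they also determine $H(\rho_i)$. This proves necessity.

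For sufficiency, note that $\tilde r^j\le R<\Psi(0)$. We may therefore define $\hat c^j\in(0,p_1]$ by $\Psi(\hat c^j)=\tilde r^j$. The profile $\hat x_i^j:=w_i(p_i-\hat c^j)_+$ is feasible for $\tilde r$. Let $\hat\Theta(t):=\sum_j(t-\hat c^j)_+$.

The derivation of (3.3) used only $\Psi(c^j)=r^j$, so (3.3) also holds with $\hat\Theta,\tilde H$ in place of $\Theta,H$. Taking $t=p_i$, we find that the numbers $e_h:=\hat\Theta(p_h)-\Theta(p_h)$ satisfy
$$\sum_{h\le i}w_h(e_h-e_i)=0,\qquad i=1,\dots,n.$$
By induction on $i$, they are all equal. Since $\sum_hw_he_h=\tilde R-R=0$, they vanish. Hence $\hat x$ has the loads $L$ and satisfies (2.1), so it is the equilibrium for $\tilde r$. ∎

**Remark 3.4 (The fully active regime).** If everyone uses every project, then $\rho_n<r^m$, and $H(\rho_i)=m\rho_i$ contains no information about individual resources. This accounts for the invariance in [9]. The neutral redistributions are exactly those that leave every player with at least $\rho_n$.

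## 4. Global Comparison of Equilibria

Throughout this section, $\tilde r$ is more competitive than $r$. We compare the two equilibria one project at a time, using the quantity
$$Q_i:=\frac{\Lambda_i^2}{W_i}.$$
A single project has value $a_i=L_i^2/w_i$. Thus $Q_i$ is the value of one project that would stand in for the first $i$ projects in (3.2). Note that $Q_1=a_1$ and that $Q_i/\Lambda_i=\Lambda_i/W_i$ is a weighted mean of $p_1,\dots,p_i$.

**Lemma 4.1 (From values to loads).** *If $\tilde Q_k\ge Q_k$, then $\tilde\Lambda_k\ge\Lambda_k$.*

*Proof.* Suppose that $\tilde\Lambda_k<\Lambda_k$. Then $\tilde W_k<W_k$. Since $\tilde\Lambda_n\ge\Lambda_n$, there is a first index $i+1>k$ with $\tilde L_{i+1}>L_{i+1}$. This project is active under $\tilde r$. Moreover,
$$t:=\tilde p_{i+1}<p_{i+1}\qquad\text{and}\qquad\tilde W_i<W_i.$$
Hence $\tilde N_i<N_i$, and (3.5) gives
$$\tilde K(\tilde\rho_{i+1})<K(\rho_{i+1})\le\tilde K(\rho_{i+1}).$$
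Because $\tilde K$ is nondecreasing and constant beyond $\tilde r^2$, it follows that
$$\tilde\rho_{i+1}<\rho_{i+1}\qquad\text{and}\qquad\tilde\rho_{i+1}<\tilde r^2.\tag{4.1}$$
Project $i+1$ is thus contested under $\tilde r$, and Corollary 3.2 gives $2t>\tilde p_1$.

For $d>0$, the function $z\mapsto z-tz^2/d$ decreases on $[d/(2t),\infty)$. The inequality $2t>\tilde p_1$ implies $\tilde L_h>a_h/(2t)$ for every $h$, and also $\tilde\Lambda_k>\tilde Q_k/(2t)$. Since $\tilde\Lambda_k<\Lambda_k$ and $\tilde L_h\le L_h$ for $k<h\le i$, we obtain
$$\begin{aligned}
\tilde\rho_{i+1}
&=\tilde\Lambda_k-\frac{t\tilde\Lambda_k^2}{\tilde Q_k}+\sum_{k<h\le i}\Bigl(\tilde L_h-\frac{t\tilde L_h^2}{a_h}\Bigr)\\
&\ge\Lambda_k-\frac{t\Lambda_k^2}{\tilde Q_k}+\sum_{k<h\le i}\Bigl(L_h-\frac{tL_h^2}{a_h}\Bigr)
\;\ge\;\Lambda_i-tW_i\;>\;\rho_{i+1}.
\end{aligned}$$
The second inequality uses $\tilde Q_k\ge Q_k$. This contradicts (4.1). ∎

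**Lemma 4.2 (Adding one project).** *Suppose that $\tilde\Lambda_i\ge\Lambda_i$, that $\tilde Q_i\ge Q_i$, and that project $i+1$ is active under $\tilde r$. Then*
$$\tilde Q_{i+1}\ge Q_{i+1}\qquad\text{and}\qquad\frac{\tilde\Lambda_{i+1}}{\tilde\Lambda_i}\le\frac{\Lambda_{i+1}}{\Lambda_i}.$$

*Proof.* Since $\sqrt{N_iQ_i}=p_{i+1}\Lambda_i$, the definitions give
$$\rho_{i+1}=\Lambda_i\Bigl(1-\sqrt{\frac{N_i}{Q_i}}\Bigr),\qquad
\frac{\Lambda_{i+1}}{\Lambda_i}=1+\frac{a_{i+1}}{\sqrt{N_iQ_i}},\qquad
Q_{i+1}=g(N_i,Q_i),\tag{4.2}$$
where
$$g(N,Q):=\frac{(\sqrt{NQ}+a_{i+1})^2}{N+a_{i+1}}.$$
In particular, $N_i\le Q_i$. The same relations hold with tildes.

If $\tilde N_i<N_i$, the first formula in (4.2) gives $\tilde\rho_{i+1}\ge\rho_{i+1}$. Then (3.5) and $\tilde K\ge K$ give $\tilde N_i\ge N_i$, a contradiction. Therefore $N_i\le\tilde N_i\le\tilde Q_i$, and the second formula proves the assertion about the loads.

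The function $g$ increases in $Q$. For $N\le Q$ it is also nondecreasing in $N$, because
$$\frac{\partial\log g}{\partial N}=\frac{a_{i+1}\bigl(\sqrt{Q/N}-1\bigr)}{(\sqrt{NQ}+a_{i+1})(N+a_{i+1})}.$$
Thus $g(N_i,Q_i)\le g(N_i,\tilde Q_i)\le g(\tilde N_i,\tilde Q_i)$. ∎

The two lemmas yield a stronger form of part (ii) of Theorem 2.2.

**Proposition 4.3 (Comparison of loads).** *If $\tilde r$ is more competitive than $r$, then*
$$\frac{\tilde\Lambda_1}{\Lambda_1}\ge\frac{\tilde\Lambda_2}{\Lambda_2}\ge\dots\ge\frac{\tilde\Lambda_n}{\Lambda_n}=\frac{\tilde R+B_n}{R+B_n}\ge1,\tag{4.3}$$
*and $\tilde Q_i\ge Q_i$ for every project $i$ that is active under $\tilde r$.*

*Proof.* Let $k$ be the last project active under $\tilde r$. Starting from $\tilde Q_1=Q_1$, apply Lemmas 4.1 and 4.2 alternately. This proves $\tilde Q_i\ge Q_i$ for $i\le k$, together with the first $k-1$ inequalities in (4.3).

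For $k\le i<n$ we have $\tilde\Lambda_i=B_i+\tilde R\ge\Lambda_i$ and $\tilde L_{i+1}=b_{i+1}\le L_{i+1}$. Hence $\tilde L_{i+1}/\tilde\Lambda_i\le L_{i+1}/\Lambda_i$, which gives the remaining inequalities. ∎

## 5. Welfare and Individual Payoffs

At equilibrium, the best projects have the lowest marginal social value among those in use. Crowding them further is therefore wasteful.

**Lemma 5.1 (The cost of crowding).** *Let $\tilde R=R$ and $\tilde\Lambda_i\ge\Lambda_i$ for all $i$. With $\mu_i:=a_ib_i/L_i^2$,*
$$U(r)-U(\tilde r)\ge\sum_i\mu_i\frac{(\tilde L_i-L_i)^2}{\tilde L_i}.$$

*Proof.* We have
$$U(r)-U(\tilde r)=\sum_ia_ib_i\Bigl(\frac1{\tilde L_i}-\frac1{L_i}\Bigr)=\sum_i\mu_i(L_i-\tilde L_i)+\sum_i\mu_i\frac{(\tilde L_i-L_i)^2}{\tilde L_i}.$$
Let $k$ be the last project active under $r$. For $i\le k$, (3.1) gives
$$\mu_i=p_i-\Theta(p_i)=c^1-\sum_{j\ge2}(p_i-c^j)_+,$$
so $\mu_1\le\dots\le\mu_k$. For $i\ge k$ we have $\Lambda_i=B_i+R\ge\tilde\Lambda_i$, and hence $\tilde\Lambda_i=\Lambda_i$. Summation by parts now gives
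$$\sum_i\mu_i(L_i-\tilde L_i)=\sum_{i<k}(\mu_{i+1}-\mu_i)(\tilde\Lambda_i-\Lambda_i)\ge0.\qquad∎$$

The next proposition is part (iii) of Theorem 2.2.

**Proposition 5.2 (Welfare and majorization).** *Let $\tilde R=R$. If $\tilde r$ is more equal than $r$, then $U(\tilde r)\le U(r)$, with equality only when $\tilde L=L$. Otherwise, there is a list of two projects for which $U(\tilde r)>U(r)$.*

*Proof.* The first assertion follows from Proposition 4.3 and Lemma 5.1.

For the second, choose $s$ with $\tilde H(s)<H(s)$. Then $0<s<\tilde r^1$. Put
$$z:=\tfrac12\sum_j(\tilde r^j-s)_+,\qquad a:=\Bigl(\frac{(R+s)^2}{R},\,R\Bigr),\qquad b:=(s+z,\;R-z).$$
Since $0<z\le(R-s)/2$, the parameters are positive and $q_1>2>q_2$.

The profile $\tilde x_2^j:=\frac12(\tilde r^j-s)_+$, $\tilde x_1^j:=\tilde r^j-\tilde x_2^j$ has
$$\tilde L=(R+s,R),\qquad\tilde w=(R,R),\qquad\tilde p=(1+s/R,\,1).$$
It satisfies (2.1) with $\tilde c^j=\tilde p_1-\tilde x_1^j/R$. It is therefore the equilibrium for $\tilde r$, and $\tilde\rho_2=s$.

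Suppose that $L_1\le\tilde L_1$. Then $L_2\ge\tilde L_2$, so project 2 is active under $r$, $p_2\le\tilde p_2$, and $N_1\le\tilde N_1$. By (3.4) and (3.5),
$$K(\rho_2)\le\tilde K(s)=\tilde H(s)-s<H(s)-s\le K(s).$$
Hence $\rho_2<s$ and $\rho_2<r^2$. The latter inequality gives $2p_2>p_1$, and, as in Lemma 4.1,
$$\rho_2=L_1-\frac{p_2L_1^2}{a_1}\ge\tilde L_1-\frac{p_2\tilde L_1^2}{a_1}\ge\tilde\rho_2=s.$$
This is a contradiction. Thus $L_1>\tilde L_1$, and Lemma 5.1, with the two vectors interchanged, gives $U(\tilde r)>U(r)$. ∎

We turn to individual players. For $0\le s\le\Lambda_n$, define $c(s)\in[0,p_1]$ by $\Psi(c(s))=s$, and introduce the *payoff schedule*
$$V(s):=\sum_i\bigl(a_i-c(s)L_i\bigr)_+.$$
By (2.1), a player who holds $s$ earns $V(s)$, and her share of the load of project 1 is $1-c(s)L_1/a_1$. The following description is proved in Appendix A.1.

**Lemma 5.3 (Two formulas for the schedule).** *The function $V$ is increasing and concave, and*
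$$V(s)=\max_{1\le i\le n}\bigl\{A_i-c(s)\Lambda_i\bigr\}=\min_{1\le i\le n}\Bigl\{A_i-Q_i\Bigl(1-\frac{s}{\Lambda_i}\Bigr)\Bigr\}.\tag{5.1}$$
*Both extrema are attained at every $k$ with $p_{k+1}\le c(s)\le p_k$.*

This allows us to prove part (iv) of Theorem 2.2.

**Proposition 5.4 (Individual payoffs).**

(i) *If $\tilde r$ is more competitive than $r$ and $0\le s\le\min\{r^1,\tilde r^1\}$, then*
$$\tilde V(s)\le V(s)\qquad\text{and}\qquad\tilde c(s)\tilde L_1\ge c(s)L_1.\tag{5.2}$$
*Consequently, a player whose resource does not increase is weakly worse off under $\tilde r$.*

(ii) *If one player's resource increases and the others are unchanged, her payoff strictly increases.*

*Proof.* (i) If $\tilde c(s)\ge c(s)$, both inequalities follow from (4.3) and the first formula in (5.1).

Suppose that $\tilde c(s)<c(s)$, and choose $k$ with $p_{k+1}\le c(s)\le p_k$. Then
$$q_k\ge p_k\ge c(s)>\tilde c(s)\ge\tilde c^1.$$
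If project $k$ were inactive under $\tilde r$, we would have $q_k=\tilde p_k\le\tilde c^1$. It is therefore active, and Proposition 4.3 gives
$$\tilde Q_k\Bigl(1-\frac s{\tilde\Lambda_k}\Bigr)\ge Q_k\Bigl(1-\frac s{\Lambda_k}\Bigr)=c(s)\Lambda_k>0.\tag{5.3}$$
By the second formula in (5.1), $\tilde V(s)\le A_k-c(s)\Lambda_k=V(s)$.

Next, $s=\tilde\Psi(\tilde c(s))\ge\tilde\Lambda_k-\tilde c(s)\tilde W_k$. This says that the left-hand side of (5.3) is at most $\tilde c(s)\tilde\Lambda_k$. Thus $\tilde c(s)\tilde\Lambda_k\ge c(s)\Lambda_k$. Since $\tilde L_1/L_1\ge\tilde\Lambda_k/\Lambda_k$, the second inequality in (5.2) follows.

Finally, if a player holds $s$ under $r$ and $\tilde s\le s$ under $\tilde r$, then $\tilde V(\tilde s)\le V(\tilde s)\le V(s)$.

(ii) Let her holding rise from $s$ to $\tilde s$. Since $\tilde R>R$, (4.3) gives $\tilde L_1>L_1$. The players' combined share $1-b_1/L_1$ of project 1 therefore strictly increases. By (5.2), no other player's share increases. Hence her own share strictly increases, that is, $\tilde c(\tilde s)\tilde L_1<c(s)L_1$.

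By (4.3), $\tilde c(\tilde s)\tilde\Lambda_i<c(s)\Lambda_i$ for every $i$. The first formula in (5.1) now gives $\tilde V(\tilde s)>V(s)$. ∎

In particular, there is no transfer paradox. Changing the two holdings one at a time shows that, in any transfer between two players, the donor loses and the recipient gains.

**Corollary 5.5 (Affine routing).** *Consider $n$ parallel links with latencies $\ell_i(y)=\alpha_iy+\beta_i$, where $\alpha_i>0$ and $\beta_i\ge0$. Player $j$ splits a demand $r^j$ among the links and pays $\sum_ix_i^j\ell_i(y_i)$. If the demand vector becomes more competitive, the equilibrium cost of every player with unchanged demand weakly increases. This applies, in particular, when another player splits into several independent players.*

*Proof.* Take $a_i=1/(\varepsilon\alpha_i)$ and $b_i=(1+\varepsilon\beta_i)/(\varepsilon\alpha_i)$. Then
$$\frac{r^j-F^j(x)}{\varepsilon}=\sum_i\frac{x_i^j\,\ell_i(y_i)}{1+\varepsilon\ell_i(y_i)},$$
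which converges to the routing cost uniformly on feasible profiles as $\varepsilon\downarrow0$. Every limit point of the equilibria is therefore a routing equilibrium. The routing equilibrium is unique, because that game has the smooth, strictly convex exact potential
$$\sum_i\Bigl[\beta_iy_i+\frac{\alpha_i}2\Bigl(y_i^2+\sum_j(x_i^j)^2\Bigr)\Bigr].$$
Now let $\varepsilon\downarrow0$ in Proposition 5.4(i). ∎

The same limit in Proposition 5.2 recovers the parallel-link case of Huang's theorem [6] on total cost.

## 6. Sharp Bounds

Both bounds are approached by one family of examples. It consists of a project whose value can be collected with almost no investment and a project with almost constant returns. The construction is given in Appendix A.2.

**Lemma 6.1 (An extremal family).** *Let $R=1$ and $T=1-r^1>0$. Suppose that $T+r^2<y\le1$ or that $y=1$. There are lists of two projects, indexed by small $\varepsilon>0$, for which*
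$$\lim_{\varepsilon\downarrow0}U(r)=y^2+T(1-y),\qquad\liminf_{\varepsilon\downarrow0}U(\sigma,0,\dots,0)\ge y^2+T\sigma\quad(0<\sigma\le1).$$

### 6.1. The Cost of Additional Resources

New capital can induce the richest player to withdraw from projects that she has to herself, in order to defend her share elsewhere. We first show that no other projects can lose load.

**Lemma 6.2 (Contested projects).** *If $\tilde r^j\ge r^j$ for all $j$, then $\tilde L_i\ge L_i$ for every project contested under $r$.*

*Proof.* Sorting the two vectors preserves the hypothesis. The function $E:=\tilde H-H$ is nonnegative and nondecreasing. Put $\Delta:=\tilde\Theta-\Theta$.

By (3.1), $p_h$ is the unique positive zero of the strictly increasing function $t\mapsto\Theta(t)/t+t/q_h-1$, and likewise for $\tilde p_h$. This has two consequences:

- $\tilde L_h-L_h$ has the same sign as $\Delta(p_h)$;
- if $t>0$ and $\Delta(t)=0$, the set $I(t):=\{h:p_h\ge t\}$ equals $\{h:\tilde p_h\ge t\}$.

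Suppose that the lemma fails, and let $i$ be the first index with $\tilde L_i<L_i$. This project is contested under $r$, and $\Delta(p_i)<0$. The function $\Delta$ vanishes near zero, and $\Delta(p_1)\ge0$ by (4.3). Hence the component $(\alpha,\beta)$ of $\{\Delta<0\}$ containing $p_i$ satisfies $0<\alpha<\beta\le p_1$.

For $t\in\{\alpha,\beta\}$, put
$$\lambda(t):=\sum_{h\in I(t)}(\tilde L_h-L_h),\qquad\omega(t):=\sum_{h\in I(t)}(\tilde w_h-w_h).$$
No project in $I(\alpha)\setminus I(\beta)$ gains load, and project $i$ loses some. Thus
$$\lambda(\alpha)<\lambda(\beta).\tag{6.1}$$
At both endpoints, Lemma 3.1 gives
$$\tilde\Psi(t)-\Psi(t)=\lambda(t)-t\omega(t),\qquad\tilde H(\tilde\Psi(t))-H(\Psi(t))=\lambda(t)-\Theta(t)\omega(t).\tag{6.2}$$

*The left endpoint.* The piecewise linear function $\Delta$ has negative right derivative at $\alpha$. Hence $c^j\le\alpha<\tilde c^j$ for some $j$, and
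$$\Psi(\alpha)\le r^j\le\tilde r^j\le\tilde\Psi(\alpha).$$

We claim that $\Theta(\alpha)\omega(\alpha)\ge0$. We may assume that $\Theta(\alpha)=\tilde\Theta(\alpha)>0$. Then $\Psi(\alpha)\le r^1$ and $\tilde\Psi(\alpha)\le\tilde r^1$, so (3.4) and (6.2) give
$$\bigl(\alpha-\Theta(\alpha)\bigr)\omega(\alpha)=\tilde K(\tilde\Psi(\alpha))-K(\Psi(\alpha))\ge0.$$
Since $\Theta(\alpha)/\alpha\le\Theta(p_1)/p_1<1$, the claim follows. By (6.2),
$$\lambda(\alpha)\ge\tilde H(\tilde\Psi(\alpha))-H(\Psi(\alpha))\ge E(\tilde\Psi(\alpha)).\tag{6.3}$$

*The right endpoint.* Let $k$ be the number of players with $c^j<\beta$, and let $C:=c^1+\dots+c^k$. Since project $i$ is contested, $k\ge2$. We have $\Theta(\beta)=k\beta-C$, and $k$ is the right derivative of the concave function $H$ at $\Psi(\beta)$. Therefore (6.2) gives
$$\lambda(\beta)-(k\beta-C)\omega(\beta)\le E(\tilde\Psi(\beta))+k\bigl(\lambda(\beta)-\beta\omega(\beta)\bigr),$$
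or equivalently,
$$C\omega(\beta)-(k-1)\lambda(\beta)\le E(\tilde\Psi(\beta)).$$

By the choice of $i$, every $h\in I(\beta)$ has $\tilde L_h\ge L_h$, and hence $\tilde w_h-w_h\ge2(\tilde L_h-L_h)/p_1$. Thus $\omega(\beta)\ge2\lambda(\beta)/p_1\ge0$. Moreover, $kp_1-C\le\Theta(p_1)<p_1$, so $C>(k-1)p_1$. It follows that
$$\lambda(\beta)\le(k-1)\lambda(\beta)\le C\omega(\beta)-(k-1)\lambda(\beta)\le E(\tilde\Psi(\beta))\le E(\tilde\Psi(\alpha)).$$
Together with (6.3), this contradicts (6.1). ∎

The following proposition is part (v) of Theorem 2.2.

**Proposition 6.3 (The four-fifths bound).** *If $\tilde r^j\ge r^j$ for all $j$, then $U(\tilde r)\ge\frac45U(r)$. No larger constant is valid, even for two players and two projects.*

*Proof.* Suppose first that $\tilde c^1\le c^1$. On a project used only by player 1 under $r$, her marginal conditions give
$$\frac{a_ib_i}{\tilde L_i^2}\le\frac{a_i(\tilde L_i-\tilde x_i^1)}{\tilde L_i^2}\le\tilde c^1\le c^1=\frac{a_ib_i}{L_i^2}.$$
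Together with Lemma 6.2, this shows that no load decreases. Hence $U(\tilde r)\ge U(r)$.

Now let $\tilde c^1>c^1$, and write $u_i:=y_i-x_i^1$. We claim that $\tilde u_i\ge u_i$ for every $i$. If $u_i>0$, the project is contested under $r$. By Lemma 6.2, it is active under both vectors, and (2.1) gives
$$b_i+\tilde u_i=\tilde c^1\tilde w_i\ge c^1w_i=b_i+u_i.$$
This proves the claim.

Put
$$z_i:=\frac{\tilde x_i^1-x_i^1}{\tilde L_i}<1,\qquad\theta_i:=\frac{b_i}{\tilde L_i},\qquad\gamma_i:=\frac{\tilde c^1}{\tilde p_i}.$$
The claim gives $L_i\le(1-z_i)\tilde L_i$, and so $\tilde L_i/L_i\ge1+z_i$. Also $\sum_ia_i\gamma_iz_i=\tilde c^1(\tilde r^1-r^1)\ge0$. Hence
$$U(r)-U(\tilde r)=\sum_ia_i\theta_i\Bigl(1-\frac{\tilde L_i}{L_i}\Bigr)\le\sum_ia_i(\gamma_i-\theta_i)z_i.$$

By (2.1), $\gamma_i\ge1-\tilde x_i^1/\tilde L_i\ge\theta_i$, so the terms with $z_i\le0$ are nonpositive. If $z_i>0$, then $z_i\le\tilde x_i^1/\tilde L_i=1-\gamma_i$, and
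$$(\gamma_i-\theta_i)z_i\le(\gamma_i-\theta_i)(1-\gamma_i)\le\frac{(1-\theta_i)^2}4\le\frac{1-\theta_i}4.$$
Since $U(\tilde r)=\sum_ia_i(1-\theta_i)$, we obtain $U(r)-U(\tilde r)\le\frac14U(\tilde r)$.

For sharpness, apply Lemma 6.1 to the vector $(\frac12,\frac12)$ with $y=1$ and $\sigma=\frac12$. Then $U(\frac12,\frac12)\to1$, while $\liminf U(\frac12,0)\ge\frac54$. ∎

### 6.2. The Exact Efficiency Loss

It remains to prove part (vi) of Theorem 2.2.

**Proposition 6.4 (Efficiency loss for given shares).** *Let $R=1$, $T=1-r^1>0$, and $Y=\max\{\sqrt T,T+r^2\}$. Then*
$$\sup_{n,a,b}\Bigl(1-\frac{U(r)}{U^{\rm SO}}\Bigr)=\frac{TY}{T+Y^2}.$$

*Proof.* Note that $T+r^2\le Y\le1$. Lemma 6.1 with $\sigma=1$ shows that the supremum is at least $Ty/(T+y^2)$ for every admissible $y$. Since $Y$ is admissible or a limit of admissible values, the lower bound follows.

For the upper bound, rescale $a$ so that $c^1=1$. Write $U:=U(r)$ and $u_i:=y_i-x_i^1$. On every active project, (2.1) gives
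$$w_i=b_i+u_i,\qquad p_i=1+x_i^1/w_i.$$

Let $f_i(y):=a_iy/(b_i+y)-y$. The equilibrium and the optimum invest the same total, so
$$U^{\rm SO}-U\le\sum_i\Bigl(\sup_{y\ge0}f_i(y)-f_i(y_i)\Bigr).$$
An inactive project has $q_i\le1$ and contributes zero. For an active project, the inequality $f_i(y)\le a_i+b_i-2\sqrt{a_ib_i}$ bounds the contribution by
$$L_i+\frac{a_ib_i}{L_i}-2\sqrt{a_ib_i}=p_i\bigl(\sqrt{w_i}-\sqrt{b_i}\bigr)^2\le\frac{p_iu_i^2}{w_i}.$$

All remaining sums run over the projects with $u_i>0$. For these, put $z_i:=u_i/w_i\in(0,1)$ and $v_i:=y_i/u_i$. Then $p_i-1=z_i(v_i-1)$, and in particular $p_i\le v_i$. Thus
$$U^{\rm SO}-U\le D:=\sum_iz_iu_iv_i.$$
Since every active project has $p_i\ge1$, we also have
$$U\ge1+\sum_i(p_i-1)y_i=1+\sum_iz_iu_iv_i(v_i-1).$$
Therefore
$$U+D\ge1+\sum_iz_iu_iv_i^2.\tag{6.4}$$

Put $P:=Y/T$ and $\eta:=P-1/Y$. Since $Y^2\ge T$, we have $\eta\ge0$. Since $Y\le1$, we have $2\eta\le2P-2<P^2$. Using (6.4), the inequality $v_i^2\ge2Pv_i-P^2$, and $u_iv_i=u_i+x_i^1\ge u_i+x_i^2$, we obtain
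$$U+D-\Bigl(P+\frac1Y\Bigr)D\ge1+\sum_iz_i\bigl[\eta(u_i+x_i^2)-P^2u_i\bigr].$$

Each bracket is nonpositive, because player 2's investment $x_i^2$ is at most $u_i$. Replacing each $z_i$ by $1$ can therefore only decrease the right-hand side. After this replacement it equals
$$1+\eta(T+r^2)-P^2T=1+\eta Y-PY=0,$$
where we used that either $\eta=0$ or $Y=T+r^2$. Consequently,
$$1-\frac U{U^{\rm SO}}\le\frac D{U+D}\le\frac1{P+1/Y}=\frac{TY}{T+Y^2}.\qquad∎$$

**Remark 6.5.** The loss is always at most $\frac12\sqrt{1-r^1}$, and this is the exact worst case when $r^2\le\sqrt T-T$. For $m$ equal players, $Y=1$ and the worst loss is $(m-1)/(2m-1)$. By Proposition 5.2, equal division minimizes welfare for each individual list of projects.

## 7. Examples

The following three examples show a harmful transfer, a large neutral transfer, and harmful growth.

**A bystander pays for a transfer.** Let $a=(324,441)$ and $b=(1,20)$. For $r=(5,3,1)$ and $\tilde r=(3,3,3)$, the equilibria are
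$$x=\begin{pmatrix}4&1\\3&0\\1&0\end{pmatrix},\qquad\tilde x=\begin{pmatrix}3&0\\3&0\\3&0\end{pmatrix},$$
with one row for each player. Indeed, (2.1) holds with $p=(36,21)$ and rates $(20,24,32)$ in the first case. It holds with $\tilde p=(32.4,22.05)$ and the common rate $22.68$ in the second.

The payoffs change from $(165,108,36)$ to $(97.2,97.2,97.2)$. Welfare falls from $309$ to $291.6$, and the middle player loses a tenth of her payoff although her resource is unchanged.

**Neutrality with three zones.** The three-zone example of [9, Section 7] has $a=(10,9,8,3,2)$, $b=(1,1,1,1,1)$, and $r=(15,14,3,1)$. The numerical equilibrium reported there gives $\rho_3<1$, $\rho_4\approx2.0$, and $\rho_5\approx3.9$.

By Proposition 3.3, the much less equal vector $(25,4,3,1)$ produces the same loads and the same welfare. By contrast, the small equalizing transfer leading to $(15,14,2.5,1.5)$ changes $H(\rho_4)$, so it strictly lowers welfare.

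**Doubling the capital lowers welfare.** Let $a=(100,500)$ and $b=(2,1000)$. A single player with resource $49$ earns more than $105$ from the allocation $(18,31)$. If a second player with resource $49$ enters, both invest everything in project 1, where their marginal utility $0.51$ exceeds $q_2=0.5$. Together they earn $98$.

## 8. Extensions and Open Problems

We mention three questions that our arguments do not settle.

**Other dilution laws.** Identity (3.3) uses only the form of (2.1). It remains valid for unit returns $P_i(y)$ with $P_i'<0$, if one takes $p_i=P_i(y_i)$ and $w_i=-1/P_i'(y_i)$. The induction in Section 4, however, relies on the rational payoff, and Huang's examples [6] show that some restriction is necessary. A natural next case is $P_i(y)=a_i(b_i+y)^{-\gamma}$ with $0<\gamma<1$.

**Restricted access.** If the players have access to different sets of projects, a player's resource no longer determines her support. It is unclear which order should then replace majorization, even when the access sets are nested.

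**Endogenous mergers.** Theorem 2.2 shows that a merger weakly benefits every outsider and the players as a whole. It does not say when the merging players gain. Determining the ownership structures that are stable against merging and splitting would show which of the losses in (1.3) can persist.

## Appendix A. Auxiliary Proofs

### A.1. Proof of Lemma 5.3

Let $p_{k+1}\le c(s)\le p_k$, or equivalently, $\rho_k\le s\le\rho_{k+1}$. The numbers $a_h-c(s)L_h=L_h(p_h-c(s))$ are nonnegative for $h\le k$ and nonpositive for $h>k$. This proves the first formula in (5.1), with the maximum attained at $k$.

By (3.2), $s=\Lambda_k-c(s)W_k$, so $c(s)\Lambda_k=Q_k(1-s/\Lambda_k)$. On $[\rho_k,\rho_{k+1}]$, the schedule therefore agrees with the affine function
$$V_k(s):=A_k-Q_k(1-s/\Lambda_k).$$
The slope $\Lambda_k/W_k$ of $V_k$ is the $w$-weighted mean of $p_1,\dots,p_k$. It is positive and nonincreasing in $k$.

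For $i\ge2$, the functions $V_{i-1}$ and $V_i$ agree at $\rho_i$. Hence $V_i\le V_{i-1}$ to the right of $\rho_i$, and $V_i\ge V_{i-1}$ to its left. For $s\in[\rho_k,\rho_{k+1}]$, the sequence $V_1(s),\dots,V_n(s)$ is thus nonincreasing up to $k$ and nondecreasing afterward. Therefore $V=\min_iV_i$, which is increasing and concave. ∎

### A.2. Proof of Lemma 6.1

Take
$$b_1=\varepsilon,\qquad a_1=(y+\varepsilon)^2,\qquad b_2=\frac1\varepsilon,\qquad a_2=(T+\varepsilon)\frac{(b_2+1-y)^2}{b_2}.$$
Let player 1 choose $(y-T,\,1-y)$, and let every other player invest only in project 1. Then
$$w_1=1,\qquad p_1=y+\varepsilon,\qquad p_2=(T+\varepsilon)\bigl(1+\varepsilon(1-y)\bigr).$$

Put $c^1:=T+\varepsilon$ and $c^j:=y+\varepsilon-r^j$ for $j\ge2$. Condition (2.1) holds for all players on project 1, and for player 1 on project 2. For the other players on project 2, it requires $p_2\le c^2$, that is,
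$$\varepsilon(T+\varepsilon)(1-y)\le y-T-r^2.$$
Under either hypothesis on $y$, this holds for small $\varepsilon$. The profile is then the equilibrium, and
$$U(r)=p_1y+p_2(1-y)\longrightarrow y^2+T(1-y).$$

A single player with resource $\sigma$ can invest $\sqrt\varepsilon$ in project 1 and the rest in project 2. Her payoff from this allocation tends to $y^2+T\sigma$. ∎
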